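# Greedy Algorithms in MapReduce via Nested Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar, Moseley, Vassilvitskii, and Vattani showed that an approximate greedy algorithm for submodular maximization under any hereditary constraint runs in $O(\frac{1}{\epsilon\delta}\log\Delta)$ MapReduce rounds with $O(kn^\delta\log n)$ memory per machine. Their proof repeatedly samples the surviving input and tracks how fast it shrinks.

We give a simpler proof of this theorem. One chain of nested samples is drawn at the start and serves as the scanning order of the sequential algorithm. Correctness and the number of rounds then hold for every outcome, and the memory bound is a single union bound. The proof needs no shrinkage lemma, no resampling, and no Chernoff or martingale inequality.

**Keywords:** Greedy algorithms, MapReduce, Submodular functions, Random sampling

## 1. INTRODUCTION

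A greedy algorithm makes each choice in light of all the earlier ones. On a distributed input, the obvious implementation therefore spends a round of communication on every element it selects.

**Greedy algorithms on large inputs.** Kumar et al. [11] avoid this cost for submodular maximization under hereditary constraints. They lower a threshold geometrically, and at each threshold they add feasible elements whose gain reaches it until none is left. Their general simulation theorem [11, Theorem 10] handles each threshold in $O(1/\delta)$ rounds with $O(kn^\delta\log n)$ memory per machine. Here $n$ is the size of the input and $k$ bounds the size of the solution.

**Sampling and pruning.** Their proof uses SAMPLE&PRUNE, a generalization of the filtering method of Lattanzi et al. [12]. One machine processes a sample of the surviving elements, the result is used to discard other survivors, and the process repeats at a rate set by the new number of survivors. The analysis has several parts. A tail bound shows that each sample fits in memory. A union bound, together with a consistency property of the sequential routine, shows that few elements survive. An induction converts this shrinkage into a round bound, and a further lemma justifies the discards.

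The theorem itself says nothing about survivors. It only requires that no machine receive too much. This suggests a question: *can the load be bounded directly, without ever bounding the number of survivors?*

### 1.1 Main contributions

We show that it can. Draw samples $U=X_0\supseteq X_1\supseteq\dots\supseteq X_h$, each keeping roughly an $n^{-\delta}$ fraction of the previous one. At every threshold, work through them from smallest to largest. When the algorithm reaches $X_j$, no element of $X_{j+1}$ can be added any more. But a set that misses $X_{j+1}$ is very unlikely to have many elements in $X_j$, since all of them would have had to lose a coin toss. So the elements of $X_j$ that can still be added fit on one machine.

This proves the simulation theorem in full (Theorem 5), with failure probability at most $n^{-k}$ for the entire computation. We do not revisit the specialized algorithms in Sections 5 and 6 of [11]. As a supplement, we show that the central machine sees only $O(kn^\delta)$ distinct elements in expectation, over all thresholds together.

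**Comparison with previous work.** Table 1 lists the closest arguments. Liu and Vondrák [13] give a short analysis of threshold filtering for a cardinality constraint and memory about $\sqrt{nk}$. Ghaffari et al. [7], building on [1, 3], compute a greedy maximal independent set of a graph by filtering growing prefixes of a random order, and our algorithm has the same shape. Both analyses bound what survives a sample and separately apply a Chernoff bound.

The sampling lemmas of [4, 6, 9] offer other routes to shrinkage, but substituting one of them leaves the rest of the iteration in place. Barbosa et al. [2] nearly match the approximation ratio of greedy in fewer rounds. They use memory at least $\sqrt{nk}$ and do not simulate the greedy choices on the whole input.

| Proof | Setting | Bound on survivors | Bound on sampled elements | Sampling rates |
|---|---|---|---|---|
| [11] | hereditary, any $\delta$ | union bound, iterated | tail bound | adaptive |
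| [13] | cardinality | Azuma | Chernoff | fixed |
| [7] | independent set in a graph | residual degree lemma | Chernoff | fixed |
| This paper | hereditary, any $\delta$ | not needed | Lemma 3 | fixed |

Table 1: The ingredients of related proofs.

Several of our ingredients are borrowed. The threshold algorithm and Lemma 4 are from [11], and we reprove the lemma. A union bound over partial solutions appears in [11, 12]. Nested samples are familiar from skip lists [15] and randomized geometric structures [14]. Conditioning on the larger of two samples recalls the proof of the $\epsilon$-net theorem [8]. Dhulipala et al. [5] use sampling rates fixed in advance for parallel set cover. Our contribution is the observation that the union bound, applied to consecutive samples of one chain, controls the load in all rounds at once.

**Organization.** Section 2 fixes notation and the model. Section 3 proves the sampling lemma, and Section 4 derives the theorem. Section 5, which the theorem does not need, bounds the number of elements ever sent.

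## 2. PRELIMINARIES

Let $U=\{1,\dots,n\}$ with $n\ge2$. For $f:2^U\to\mathbb R^+$, the *gain* of $u$ with respect to $S$ is $f'_S(u)=f(S\cup\{u\})-f(S)$. We assume that $f$ is *submodular*: $f'_S(u)\ge f'_T(u)$ whenever $S\subseteq T$ and $u\notin T$. The constraint is a nonempty family $\mathcal I\subseteq 2^U$ that is *hereditary*, meaning closed under taking subsets. An element $u$ is *feasible* for $S$ if $u\notin S$ and $S\cup\{u\}\in\mathcal I$.

As in [11], all positive gains lie in $[1,\Delta]$ for a known $\Delta$, which we take to be at least $2$. We fix $\epsilon,\delta\in(0,1]$.

### 2.1 Greedy algorithms

**DEFINITION 1 ($\epsilon$-GREEDY).** *Begin with $S=\emptyset$. While some feasible element has positive gain, add to $S$ a feasible element whose gain is at least $\frac1{1+\epsilon}$ times the largest gain of a feasible element.*

The *candidates* for a solution $S$ at threshold $\tau$ form the set
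$$C(S,\tau)=\{u\in U : u \text{ is feasible for } S \text{ and } f'_S(u)\ge\tau\}.$$
Submodularity and heredity are used only in the following fact.

**FACT 2.** *If $S\subseteq T$, then $C(T,\tau)\subseteq C(S,\tau)$.*

PROOF. Let $u\in C(T,\tau)$. Then $u\notin S$, heredity gives $S\cup\{u\}\in\mathcal I$, and submodularity gives $f'_S(u)\ge f'_T(u)\ge\tau$. □

### 2.2 MapReduce

We work in the model used in [11], which is due to Karloff et al. [10]. In each round, a map phase routes data to machines, and each machine then computes on what it has received. Memory is counted in elements. A machine can evaluate $f$ and test membership in $\mathcal I$ on sets that it holds.

The map phase may send copies of an item to all machines, so the current solution can be distributed in one round. The pruning step of [11] uses the same operation. We call one machine the *coordinator* and the others *workers*.

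## 3. NESTED SAMPLES

This section contains all the probability needed for the theorem. Set
$$q=\frac1{2n^\delta},\qquad h=\min\{\lceil1/\delta\rceil,\;n\}.$$
If $h=\lceil 1/\delta\rceil$ then $nq^h\le2^{-h}$, and if $h=n$ then $nq^h\le n2^{-n}$. In both cases
$$nq^h\le\tfrac12\le1-q. \tag{1}$$

Let $X_0=U$. For $0\le j<h$, form $X_{j+1}$ by keeping each element of $X_j$ independently with probability $q$. Put $X_{h+1}=\emptyset$. The *level* of $u$ is the largest $j$ with $u\in X_j$. Levels are independent, so they can be drawn without communication.

**LEMMA 3.** *Fix a family $\mathcal A$ of subsets of $U$ and an integer $m\ge1$. With probability at least $1-(h+1)|\mathcal A|e^{-qm}$, for all $A\in\mathcal A$ and all $0\le j\le h$,*
$$A\cap X_{j+1}=\emptyset\quad\Longrightarrow\quad|A\cap X_j|<m.$$

PROOF. Fix $A$ and $j$. If $j<h$, condition on $X_j$. The implication fails only if $A\cap X_j$ has at least $m$ elements and none is kept, which has probability at most $(1-q)^m$. If $j=h$, it fails only if some $m$ elements all lie in $X_h$. By (1), this has probability at most $n^mq^{hm}\le(1-q)^m$. Now use $1-q\le e^{-q}$ and sum over $A$ and $j$. □

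## 4. GREEDY ALGORITHMS

We start with the sequential algorithm of [11]. Let $\tau_i=\Delta/(1+\epsilon)^i$ and $L=\lceil\log_{1+\epsilon}\Delta\rceil$. The algorithm is given a list of the elements of $U$, which serves as a consistent tie-breaking rule. Its $i$th pass over the list is *phase $i$*.

```
GREEDYSCALING
1: S ← ∅
2: for i = 1, …, L do
3:     for u ∈ U, in list order do
4:         if u ∈ C(S, τ_i) then S ← S ∪ {u}
5: return S
```

Let $k\ge1$ be a known integer bound on the size of its output, valid for every list. The largest size of a set in $\mathcal I$ is one such bound.

Just after phase $i$ examines $u$, that element either belongs to $S$ or has failed the test. Since $S$ only grows, Fact 2 gives:
$$\text{once phase } i \text{ has examined } u,\quad u\notin C(S,\tau_i)\ \text{ for the rest of the run.} \tag{2}$$

**LEMMA 4.** *For every list,* GREEDYSCALING *is an execution of the $\epsilon$-greedy algorithm.*

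PROOF. Throughout phase $i$, every feasible element has gain at most $\tau_{i-1}$. For $i=1$ this holds because $\tau_0=\Delta$, and for $i>1$ it follows from (2) for phase $i-1$. Each element added in phase $i$ has gain at least $\tau_i=\tau_{i-1}/(1+\epsilon)$, so it is a valid choice. At the end, (2) shows that every feasible element has gain below $\tau_L\le1$, so none has positive gain. □

To parallelize the algorithm, list $U$ by decreasing level, ordering elements of equal level by index. Every $X_j$ is then a prefix of the list. The coordinator scans one level at a time, and the workers send it only those elements of the level that are still candidates.

```
NESTEDGREEDYMR
1: draw the level of every element;  S ← ∅
2: for i = 1, …, L do
3:     for j = h, …, 0 do                         (step (i, j))
4:         Y ← {u ∈ C(S, τ_i) : u has level j}    (workers)
5:         for u ∈ Y, in list order do            (coordinator)
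6:             if u ∈ C(S, τ_i) then S ← S ∪ {u}
7: return S
```

**THEOREM 5.** *Let $f$ be submodular and $\mathcal I$ hereditary.* NESTEDGREEDYMR *makes the same selections as* GREEDYSCALING *on the list above, and so executes the $\epsilon$-greedy algorithm. It takes $O(\frac1{\epsilon\delta}\log\Delta)$ MapReduce rounds on $O(\lceil n/\mu\rceil)$ machines, where $\mu=O(kn^\delta\log n)$. With probability at least $1-n^{-k}$, no machine ever holds more than $\mu$ elements.*

PROOF. *Selections.* The two algorithms differ only in that step $(i,j)$ skips the elements of level $j$ that are not candidates when the step begins. By Fact 2, GREEDYSCALING rejects these elements when it reaches them. Hence the selections are the same, and Lemma 4 applies.

*Rounds and machines.* Let
$$m=\left\lceil \frac{(2k+4)\ln n}{q}\right\rceil,\qquad \mu=m+k=O(kn^\delta\log n).$$
Store the elements, with their levels, on $\lceil n/m\rceil$ workers, at most $m$ on each. A step takes two rounds. In the first, the workers receive $S$ and compute their parts of $Y$. In the second, the coordinator receives $Y$ and updates $S$. The total is $2L(h+1)=O(\frac1{\epsilon\delta}\log\Delta)$ rounds.

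*Memory.* A worker holds at most $m+k$ elements and the coordinator at most $|Y|+k$. It remains to show that $|Y|<m$ in every step.

Let $\mathcal A$ consist of all nonempty sets $C(S,\tau)$ with $|S|\le k$ and $\tau\in\mathbb R$. This family does not depend on the samples. There are at most $n^k+1\le n^{k+1}$ choices of $S$. For each $S$, the sets $C(S,\tau)$ form a chain, which has at most $n$ nonempty members. Thus $|\mathcal A|\le n^{k+2}$. Since $h+1\le n^2$, the conclusion of Lemma 3 fails with probability at most $n^{k+4}\cdot n^{-(2k+4)}=n^{-k}$.

Suppose that it holds, and let $A=C(S,\tau_i)$ at the start of step $(i,j)$. At the corresponding moment of GREEDYSCALING, phase $i$ has examined all of $X_{j+1}$. So $A\cap X_{j+1}=\emptyset$ by (2). Since $A$ is empty or belongs to $\mathcal A$, we conclude that $|Y|\le|A\cap X_j|<m$. □

## 5. THE NUMBER OF ELEMENTS SENT

Theorem 5 bounds the load of each step. Because all phases use the same samples, we can also bound what the coordinator sees over the whole run. The idea is that an element is sent only if it comes within one level of being selected. This is a multilevel version of the reasoning behind the sampling lemmas of [4, 6, 9].

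**THEOREM 6.** *The expected number of distinct elements that* NESTEDGREEDYMR *ever sends to the coordinator is at most $2kn^\delta+\frac12$.*

PROOF. Fix $u$ and the levels of all other elements. Consider the *reference run*, in which $u$ is left off the list. The true run has the same solution as the reference run for as long as $u$ has not been selected.

Let $d$ be the least $j\in\{1,\dots,h\}$ such that $u\in C(S,\tau_i)$ at the end of some step $(i,j)$ of the reference run. If there is no such $j$, let $d=h+1$. Note that $d$ does not depend on the level of $u$.

*If $u\in X_d$, then $u$ is selected.* Otherwise the two runs agree throughout. Then $u$ is a candidate at the end of some step $(i,d)$, when phase $i$ has passed all of $X_d$. This contradicts (2).

*If $u$ is sent, then $u\in X_{d-1}$.* Say $u$ is sent in step $(i,j)$. Then $u$ has level $j$ and is a candidate when the step begins, so the runs have agreed so far. If $j<h$, that moment is the end of step $(i,j+1)$, so $d\le j+1$. If $j=h$, then $d\le j+1$ holds trivially.

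For $d\le h$, these two statements give $\Pr[u\text{ sent}]\le q^{d-1}\le\Pr[u\text{ selected}]/q$. For $d=h+1$, the second gives $\Pr[u\text{ sent}]\le q^h$. Averaging over the other levels,
$$\Pr[u\text{ sent}]\le \frac{\Pr[u\text{ selected}]}{q}+q^h .$$
At most $k$ elements are selected. Summing over $u$ and using (1) gives the bound $k/q+nq^h\le2kn^\delta+\frac12$. □

If a weaker success probability suffices, this yields a second proof of the memory bound that does not enumerate solutions. Run the algorithm with $\delta/2$ in place of $\delta$. By Markov's inequality, with probability at least $1-n^{-\delta/2}$ the coordinator sees at most $3kn^\delta$ distinct elements in all.

## 6. CONCLUSIONS

The simulation theorem of Kumar et al. follows from running their sequential algorithm on a list ordered by nested samples. The only probabilistic fact required is that a set missing one sample is unlikely to be large in the next larger one.

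Like the original, our algorithm distributes the current solution in one round. In stricter models that also limit what each machine may send, doing this with a broadcast tree costs a further factor of $O(1/\delta)$. It would be interesting to know whether that factor can be avoided.
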